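\documentclass[12pt]{article}
\usepackage{times,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\av{\operatorname{av}}
\def\lo{\underline{\Theta}}
\def\up{\overline{\Theta}}
\title{Cortical columns from Hebbian connections:\\ the role of a concave wiring cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract:}
We determine when cortical columns appear if the neurons of a large recurrent network are placed in the plane so as to minimize the cost of their learned excitatory connections. The results concern global minimizers, with no assumption on the form of the map. First, we prove that a convex cost, wire length included, never produces columns, however weakly the features are correlated. The same holds for multidimensional scaling of the Hebbian weights, which has been proposed as an explanation of ocular dominance columns. Second, we prove that columns do emerge when a connection of length $r$ costs $r^p$ with $0<p<1$. There is then a critical coupling between features: optimal maps are salt-and-pepper above it and columnar below it. For a weak coupling $\eta$ the columns are almost pure and their width is of order $1/\eta$. The connectivity becomes isotropic and convolutional, up to a small remainder that contains long-range links between neurons of the same feature. Finally, we show that fine tuning forces columns without any weak coupling, and we find the size of a hypercolumn in terms of the dimension of the input space.

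\section{Introduction}

In the visual cortex of primates and carnivores, neurons that prefer the same eye or orientation are grouped in columns \cite{HW}. In rodents, orientation preferences are interspersed \cite{Ohki}. A long-standing explanation of columns is that the cortex flattens a high-dimensional stimulus space while keeping connected neurons close together \cite{DM,CK04}. The evidence comes from comparisons between candidate patterns \cite{Mit} and from numerical optimization \cite{DM,GFS,WSC}. The most detailed theory, that of \cite{CK99,KC}, drops retinotopy and lets each neuron choose its nearest partners of each type. To our knowledge, it has not been decided whether the optimal placement of a given retinotopic network has columns.

Galtier, Faugeras and Bressloff \cite{GFB} gave this question a concrete form. In their model, slow Hebbian learning first stores the geometry of the inputs in the recurrent weights. Multidimensional scaling, motivated by wire length, then assigns a position to each neuron. Their simulations show irregular ocular dominance and orientation domains, a local convolutional connectivity and patchy long-range connections. They propose that cortical maps are such planar embeddings of the learned geometry.

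In this paper, we show that the outcome depends on the convexity of the cost. With a convex cost, neurons that share a receptive field are superimposed whatever their features. Multidimensional scaling behaves in the same way, so that its ocular dominance columns do not survive in the global minimizers of a large network. With the cost $r^p$, $p<1$, it pays to cut each feature sheet into pieces and to interleave them. We prove that there is a sharp transition to columns, find their width, and derive the local and long-range parts of the connectivity. Among power laws, the dividing line is therefore exactly $p=1$.

The importance of the exponent was noticed by Mitchison and Durbin \cite{MD}, who showed that optimal numberings of a square array change character below $p=1$; see also \cite{DM}. Our space-filling construction is in their spirit. The idea that shared axonal branches favor stripes is due to \cite{Mit}. More recently, \cite{CHMP} showed that sublinear attraction creates microstructure in a continuum limit of t-SNE, which then has no minimizer.

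We also borrow three tools. Multidimensional scaling of constant dissimilarities was solved in \cite{BLRS}. Our compactness argument is of the kind introduced in \cite{BBM,Ponce}. Our lower bounds are quantitative forms of the bathtub principle \cite{LL}.

Section \ref{s:model} defines the learned connectivity, the cost and a measure of segregation. Section \ref{s:convex} treats convex costs and multidimensional scaling, and section \ref{s:concave} treats concave costs. Section \ref{s:disc} discusses the scope of the results. All proofs are in the appendix.

\section{Model}\label{s:model}

\subsection{Learned connectivity}

A neuron is a pair $i=(y,a)$. The center $y$ of its receptive field lies in the torus $Q_L=(\R/L\Z)^2$, and its feature $a$ lies in a set $F$ with $n\ge2$ elements. Receptive fields have size of order one, and we let $L\to\infty$. We write $\langle\cdot\rangle$ for the average over $y\in Q_L$ and $\av_j$ for the average over all neurons. We set $P_L=[-L/2,L/2)^2$, and $B_r$ is the closed disc of radius $r$ about the origin.

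A stimulus has a position $z$, uniform on $Q_L$, and an independent random type $\omega$. It gives the input $I_i=\sum_{k\in L\Z^2}f_{a\omega}(y-z+k)$. In neural field form, the equilibria of the averaged learning system of \cite{GFB} solve
\begin{equation}\label{eq:hebb}
V_i=I_i+\av_j W_{ij}\,s(V_j),\qquad \mu W_{ij}=\E\big[s(V_i)s(V_j)\big].
\end{equation}
Here $\E$ averages over stimuli, and $s>0$ is a logistic sigmoid with supremum $S_m$ and maximal slope $S_m'$. We assume $3S_m'S_m^2<\mu$, which implies the stability condition of \cite{GFB}. We make three assumptions on the inputs.
\begin{itemize}
\item[(I1)] The profiles $f_{a\omega}$ are even, non-negative and bounded by a common function that decreases faster than any power.
\item[(I2)] The features are equivalent. For all $a,b$ there are a symmetry $O$ of the square, a permutation $\pi$ with $\pi a=b$, and a measure-preserving bijection $\omega\mapsto\omega'$, such that $f_{\pi a',\omega'}(Oh)=f_{a'\omega}(h)$ for all $a',\omega,h$.
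\item[(I3)] The graph joining $a$ to $b$ when $\E\int f_{a\omega}f_{b\omega}>0$ is connected.
\end{itemize}
The binocular inputs $(1\pm\gamma)e^{-|h|^2}$ of \cite{GFB}, with $\gamma$ uniform in $[-1,1]$, are of this kind. A constant disparity is removed by translating the labels of one eye.

A kernel $(w_{ab})$ on $\R^2$ is \emph{admissible} if the functions $w_{ab}=w_{ba}$ are continuous, even, non-negative and decrease faster than any power, if $w_{aa}(0)>0$, and if the graph joining $a$ to $b$ when $w_{ab}(0)>0$ is connected. Let $\|g\|_{(q)}=\sup_{P_L}(1+|h|)^q|g(h)|$.

\begin{thm}\label{t:learn}
Equation (\ref{eq:hebb}) has a unique bounded solution. For large $L$, $i=(y,a)$ and $j=(y+h,b)$,
$$W_{ij}=W_0+\frac{1}{\mu L^2}\,w^L_{ab}(h),$$
where the constant $W_0$ has a positive limit and $w^L_{aa}(0)$ does not depend on $a$. For every $q$ we have $\|w^L_{ab}-w_{ab}\|_{(q)}\to0$, where $w$ is the admissible kernel
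$$w_{ab}=\E\,[\varphi_{a\omega}*\varphi_{b\omega}],\qquad \varphi_{a\omega}=s(v_0+f_{a\omega})-s(v_0),\qquad \mu v_0=s(v_0)^3 .$$
\end{thm}
\begin{proof} See appendix \ref{a:learn}. \end{proof}

\subsection{Layouts and their cost}

A \emph{layout} is a measure-preserving map $(y,a)\mapsto x_a(y)$ from $Q_L\times F$ to the cortical sheet $[0,\sqrt nL]^2$. The neurons thus fill the sheet with unit density. Neither continuity nor retinotopic order is required.

A connection of unit weight and length $r$ costs $c(r)$. The function $c$ is continuous and strictly increasing, with $c(0)=0$ and $c(2r)\le Kc(r)$ for some $K$. For an admissible kernel we set
\begin{equation}\label{eq:E}
E_L(x)=\sum_{a,b}\int_{\R^2}w_{ab}(h)\,\big\langle c(d_{ab})\big\rangle\,dh,\qquad d_{ab}(y,h)=|x_b(y+h)-x_a(y)| .
\end{equation}
A sequence of layouts $x^L$ is \emph{optimal} if $E_L(x^L)-\inf E_L\to0$. We often omit the superscript.

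This describes the cost $\iint W_{ij}c(|x_i-x_j|)$ of the learned network. Indeed, $W_0$ contributes the same amount for every layout, and the rest is $\mu^{-1}E_L$ with $w^L$ in place of $w$. The two kernels have the same optimal sequences (appendix \ref{a:elem}).

\subsection{Measuring segregation}

Let $m_a$ be the image of Lebesgue measure under $x_a$, and $m=\sum_am_a$. Let $\phi_r$ be the uniform probability density on $B_r$. Then $m_a^r=m_a*\phi_r$ is the density of feature $a$ at resolution $r$, and $m^r=m*\phi_r$ is the total density. The \emph{segregation index} is
$$\Theta_r=\frac{1}{2(n-1)L^2}\sum_a\int_{\R^2}\Big|m_a^r-\frac{m^r}{n}\Big|\ \in[0,1].$$
It equals $0$ when all discs of radius $r$ contain the features in equal proportions, and $1$ when each contains a single feature. Along a sequence, $\lo_r$ and $\up_r$ denote its lower and upper limits.

A sequence is \emph{salt-and-pepper} if $\langle\min(1,|x_a-x_b|)\rangle\to0$ for all $a,b$. By (\ref{eq:T1}) below, this implies $\sup_{r\ge r_1}\Theta_r\to0$ for every $r_1>0$. A sequence is \emph{columnar} if $\lo_r>0$ for some $r$, while $\up_r\to0$ as $r\to\infty$. The second condition excludes a division of the cortex into one area per feature.

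\section{Convex costs}\label{s:convex}

\subsection{Wiring minimization}

A feature that is alone in its territory is $n$ times denser than in a mixture, so its internal connections are shorter. One might therefore expect weakly coupled features to segregate. This is false for convex costs.

\begin{thm}\label{t:convex}
If $c$ is convex and $w$ is admissible, every optimal sequence is salt-and-pepper.
\end{thm}
\begin{proof} See appendix \ref{a:convex}. \end{proof}

\noindent The theorem covers wire length and the quadratic cost of \cite{Chk}. The kernels may be elongated along a preferred orientation, and the coupling between features may be arbitrarily weak.

\subsection{Multidimensional scaling}

The procedure of \cite{GFB} has no density constraint. It inverts a Gaussian to turn weights into distances. Up to a constant factor, these are
$$\delta_{ij}=\Big(\frac{\log(W_{\max}/W_{ij})}{\log(W_{\max}/W_0)}\Big)^{1/2}.$$
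One then minimizes the stress $\mathcal S_L(u)=\av_{i,j}(\delta_{ij}-|u_i-u_j|)^2$ over square-integrable maps $u:Q_L\times F\to\R^2$ of mean zero. The normalized form called stress-1 has the same minimizers up to a dilation \cite{BG}. Define the probability density
$$\rho_*(\xi)=\frac{1}{2\pi R_*\sqrt{R_*^2-|\xi|^2}},\qquad |\xi|<R_*=\frac\pi4 .$$

\begin{thm}\label{t:mds}
Let $W$ solve (\ref{eq:hebb}), and suppose that $\mathcal S_L(u^L)\le\inf\mathcal S_L+o(L^{-3})$. Then $x^L=Lu^L$ is salt-and-pepper. Moreover, for every feature $a$ and every $r>0$, the law $\rho^L_a$ of $u^L_a$ satisfies
$$\rho^L_a*\phi_{r/L}\to\rho_*\quad\text{in }L^1(\R^2).$$
\end{thm}
\begin{proof} See appendix \ref{a:mds}. \end{proof}

\noindent In this embedding a receptive field corresponds to the length $1/L$. The two eyes thus have the same distribution down to any fixed fraction of that length. Since $\delta$ is continuous and step functions are dense in $L^2$, the theorem also applies to exact minimizers on sufficiently fine finite grids of neurons.

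\section{Concave costs}\label{s:concave}

From now on $c(r)=r^p$ with $0<p<1$. Let $w_0:[0,\infty)\to(0,\infty)$ be a $C^1$ function that decreases faster than any power, with $w_0'<0$ on $(0,\infty)$. Put $e_0=\int w_0(|h|)|h|^pdh$. We first consider the kernels
\begin{equation}\label{eq:eta}
w_{aa}(h)=w_0(|T_ah|),\qquad w_{ab}=\eta\,\bar w_{ab}\quad(a\ne b),\qquad 0<\eta\le1,
\end{equation}
where $\det T_a=1$ and the kernel with $\eta=1$ is admissible. The limit $e(\eta)=\lim_L(\inf E_L)$ exists (appendix \ref{a:tools}).

Such kernels are learned, up to a constant factor, from profiles $e^{-|T_ah|^2}$ when a stimulus drives either one feature or all of them. Then $\eta$ is the probability that $b$ is driven given that $a$ is. For the two eyes one takes $T_a=\mathrm{Id}$. Four congruent ellipses with axes at the angles $\pi/8+a\pi/4$ give a model of orientation that satisfies (I2).

\subsection{Transition from salt-and-pepper to columns}

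\begin{thm}\label{t:trans}
Let $w_{aa}(h)=w_0(|h|)$ and $w_{ab}(h)=\eta\,w_0(|h|)$ for $a\neq b$. There is $\eta_c\in(0,1)$, depending on $p$, $n$ and $w_0$, such that:
\begin{enumerate}
\item for $\eta_c<\eta\le1$, every optimal sequence is salt-and-pepper, and $e(\eta)=n^{1+p/2}(1+(n-1)\eta)\,e_0$;
\item for $0<\eta<\eta_c$, every optimal sequence is columnar, and $e(\eta)$ is strictly smaller than this expression.
\end{enumerate}
\end{thm}
\begin{proof} See appendix \ref{a:trans}. \end{proof}

\subsection{Weakly coupled features}

Two further quantities describe the connectivity in cortical coordinates:
$$\mathcal N=\sum_{a,b}\int_{P_L}\big\langle|w_{ab}(h)-w_0(d_{ab})|\big\rangle dh,\qquad
\mathcal L(J)=\sum_a\int w_{aa}(h)\,\big\langle\mathbf 1_{d_{aa}\in J}\big\rangle dh .$$
The first is the distance to an isotropic convolution that ignores features. The second is the weight of the same-feature connections whose length lies in $J$.

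\begin{thm}\label{t:weak}
For the kernels (\ref{eq:eta}) there are positive constants $\kappa$, $C$ and $\lambda_1<\lambda_2$ such that, for all small $\eta$ and every optimal sequence:
\begin{enumerate}
\item $\kappa\,\eta^{1-p}\le e(\eta)-ne_0\le C\eta^{1-p}$;
\item for all $r\ge1$,
$$1-C\big(r^{-2}+\eta^{(1-p)/2}+(\eta r)^{1-p}\big)\le\lo_r\le\up_r\le C(\eta r)^{-p};$$
\item $\limsup_L\mathcal N$ is bounded by a function of $\eta$ that tends to $0$ with $\eta$;
\item $\kappa\eta\le\liminf_L\mathcal L\big([\lambda_1/\eta,\lambda_2/\eta]\big)\le\limsup_L\mathcal L\big([\lambda_1/\eta,\infty)\big)\le C\eta$.
\end{enumerate}
\end{thm}
\begin{proof} See appendix \ref{a:weak}. \end{proof}

\noindent By item 2, a typical disc is almost pure for $1\ll r\ll1/\eta$ and almost perfectly mixed for $r\gg1/\eta$. The columns therefore have width of order $1/\eta$ for every $p<1$. Item 3 says that the layout undoes the anisotropy $T_a$ inside each column. Item 4 says that a sparse set of same-feature connections must span distances comparable to this width. Items 3 and 4 are counterparts of the convolutional and long-range components observed in \cite{GFB}.

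\subsection{Finely tuned features}

Weak coupling is not needed if the feature space is large compared with the tuning width. Let $F=(\Z/M\Z)^{D-2}$, where $D\ge3$ is the dimension of the input space. Orientation corresponds to $D=3$. We consider admissible kernels such that, with $K_0$ independent of $M$,
\begin{equation}\label{eq:fine}
w_{ab}(h)\le\frac{K_0}{(1+|h|+|a-b|)^{D+3}},\qquad w_{ab}(h)\ge\frac1{K_0}\ \text{ if }|h|\le2,\ |a-b|\le1 .
\end{equation}
Up to a constant factor, the bumps $f_{a\omega}(h)=e^{-|h|^2-|a-\omega|^2}$ with $\omega$ uniform in $F$ produce such a kernel.

\begin{thm}\label{t:fine}
Assume (\ref{eq:fine}), and take an optimal sequence for each $M$.
\begin{enumerate}
\item For every $r>0$, $\lo_r\to1$ as $M\to\infty$.
\item If $2/D<p<1$, there is $C=C(p,D,K_0)$ such that, for $r=\lambda M^{D/2}$ and $\lambda\ge M^{-3/(2+p)}$,
$$1-C\lambda^{2(1-p)/3}\le\lo_r\le\up_r\le C\lambda^{-p}.$$
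\end{enumerate}
\end{thm}
\begin{proof} See appendix \ref{a:fine}. \end{proof}

\noindent Here $n$ is large, and $\Theta_r\approx1$ means that most neurons in a typical disc share a small fraction of the features. By item 2, a hypercolumn has width of order $M^{D/2}$. It holds as many neurons as a cube of side $M$ in the input space. For a convex cost, theorem \ref{t:convex} gives $\up_r=0$ for every $M$.

\section{Discussion}\label{s:disc}

Planar embedding of a learned geometry does account for columns, provided that long connections enjoy an economy of scale. It then also accounts for their width, for a local convolutional connectivity and for sparse long-range links. Salt-and-pepper maps appear as the other phase of the same problem. The widening of columns as the eyes decorrelate agrees in direction with the developmental model of \cite{Good} and with observations in strabismic cats \cite{Low}.

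There is no conflict with \cite{CK99,KC}, where a linear cost gives columns. In those models the partners of a neuron change with the layout, whereas here learning fixes them. A concave cost may be read as a crude description of axons that share one trunk among many synapses \cite{Mit}. We have not derived it from a model of arbors.

Several limitations remain. We treat global minimizers in a periodic neural field, and say nothing about local minima or about clusters of a few cells in a small simulation. The kernels are non-negative, so that inhibition and the sign-changing Gabor inputs of \cite{GFB} are not covered. Finally, we have determined neither the value of $\eta_c$ nor the shape of the columns. Whether optimal layouts contain stripes or pinwheels is open.

\section{Appendix}

Below, $C$ and $\kappa$ are positive constants that may change from line to line. They never depend on $L$.

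\subsection{Proof of theorem \ref{t:learn}}\label{a:learn}

The map $\mathcal T(V)_i=I_i+\mu^{-1}\av_j\E[s(V_i)s(V_j)]s(V_j)$ is a contraction in the supremum norm, with ratio $3S_m'S_m^2/\mu$. This gives existence and uniqueness.

Fix $q>2$. Convolution on $Q_L$ satisfies $\|g*g'\|_{(q)}\le C\|g\|_{(q)}\|g'\|_{(q)}$. Let $f^L$ be the periodization of $f$. Suppose that $V_i=v_\omega+g_{a\omega}(y-z)$, where $g$ is even, $v$ and $g$ have the symmetries (I2), and $\|g_{a\omega}-f^L_{a\omega}\|_{(q)}\le1$. Put
$$\varphi^L_{a\omega}=s(v_\omega+g_{a\omega})-s(v_\omega),\qquad w^L_{ab}=\E[\varphi^L_{a\omega}*\varphi^L_{b\omega}].$$
Both are bounded in $\|\cdot\|_{(q)}$. By (I2), the numbers $\beta=\E[s(v_\omega)\int\varphi^L_{a\omega}]$, $\sum_b\int w^L_{ab}$ and $w^L_{aa}(0)$ do not depend on $a$. Hence $\mu^{-1}\E[s(V_i)s(V_j)]$ has the stated form, with $\mu W_0=\E s(v_\omega)^2+2\beta L^{-2}$. Moreover $\mathcal T(V)=v'+g'$, where
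\begin{align*}
v'_\omega&=W_0\Big(s(v_\omega)+\frac1{nL^2}\sum_b\int\varphi^L_{b\omega}\Big)+\frac{s(v_\omega)}{\mu nL^4}\sum_b\int w^L_{ab},\\
g'_{a\omega}&=f^L_{a\omega}+\frac1{\mu nL^4}\sum_bw^L_{ab}*\varphi^L_{b\omega}.
\end{align*}
The symmetries are preserved, and $\|g'-f^L\|_{(q)}\le CL^{-4}$. For large $L$, all iterates of $I$ therefore have this form. So does their uniform limit, if we take for $v_\omega$ the upper limit of the successive constants.

At the fixed point, $v_\omega=v'_\omega+O(L^{-4})=\mu^{-1}s(v_\omega)\E s(v)^2+O(L^{-2})$. The leading term is again a contraction, with constant fixed point $v_0$. Thus $v_\omega=v_0+O(L^{-2})$ uniformly. Finally,
$$|\varphi^L-\varphi|\le S_m'|g-f|+\|s''\|_\infty|v-v_0|\,f ,$$
so $\varphi^L\to\varphi$ and $w^L\to w$ in $\|\cdot\|_{(q)}$. The decomposition does not depend on $q$. Admissibility follows from (I1) and (I3).

\subsection{Elementary estimates}\label{a:elem}

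Write $e_{ab}(h)=\langle c(d_{ab}(\cdot,h))\rangle$.

\begin{lem}\label{l:chain}
There are $C$ and $q$ such that $e_{ab}(h)\le C(1+|h|)^qE_L(x)$ for every measurable map $x$ and all $a,b,h$.
\end{lem}
\begin{proof}
Choose $r_0$ such that $w_{ab}\ge\kappa$ on $B_{2r_0}$ whenever $w_{ab}(0)>0$. For such a pair and $|h|\le r_0$, average
\begin{equation}\label{eq:step}
e_{ab}(h)\le K\big(e_{aa}(h')+e_{ab}(h-h')\big)
\end{equation}
over $h'\in B_{r_0}$. This gives $e_{ab}(h)\le CE_L$. A general displacement is a chain of $N\le C(1+|h|)$ such steps, and $c(\sum_1^Nr_j)\le KN^{\log_2K}\sum c(r_j)$.
\end{proof}

By the lemma, replacing $w$ by $w^L\mathbf 1_{P_L}$ multiplies $E_L$ by $1+o(1)$, uniformly in $x$. Also, $\inf E_L$ is bounded, because the folded layout $x_a(y)=\sqrt n\,(|2y_1-L|,|2y_2-L|)$ is Lipschitz on the torus, uniformly in $L$. The optimal sequences for the two kernels thus coincide.

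We have $\|\phi_r(\cdot-g)-\phi_r\|_1\le2\min(1,|g|/r)$ and $m_a-m/n=\frac1n\sum_b(m_a-m_b)$. It follows that $\|\phi_R-\phi_R*\phi_r\|_1\le2r/R$, and that
\begin{align}
\Theta_r&\le\frac1{n(n-1)}\sum_{a\ne b}\big\langle\min(1,|x_a-x_b|/r)\big\rangle,\label{eq:T1}\\
\Theta_R&\le\Theta_r+2r/R.\label{eq:T2}
\end{align}

\subsection{Proof of theorem \ref{t:convex}}\label{a:convex}

For three points of the plane, let
$$\Gamma(X,Y,Z)=\tfrac12c(|X-Y|)+\tfrac12c(|Y-Z|)-c\big(\tfrac12|X-Z|\big).$$
Since $c$ is convex and strictly increasing, $\Gamma\ge0$, and $\Gamma=0$ forces $Y\in[X,Z]$. Put
$$G_L=\sum_{a,b}\int w_{ab}(h)\big\langle\Gamma(x_a(y+h),x_b(y),x_a(y-h))\big\rangle dh .$$
For $u\in L^1(Q_1;\R^2)$, put
$$\Phi(u)=\sum_{a,b}\int w_{ab}(h)\,\sup_{t>0}\int_{Q_1}c\Big(\frac{|u(y+th)-u(y)|}t\Big)dy\,dh .$$
Taking $t=1/L$ shows that the map $\hat x_a(y)=Lu(y/L)$, which ignores features, satisfies
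\begin{equation}\label{eq:blind}
E_L(\hat x)\le\Phi(u).
\end{equation}
The next two lemmas do not assume that the maps are layouts.

\begin{lem}\label{l:comp}
Suppose that $E_L(x^L)$ and $L^{-1}\sum_a\langle x^L_a\rangle$ are bounded. Along a subsequence, the maps $U^L_a(y)=x^L_a(Ly)/L$ converge in $L^1(Q_1)$ to a common limit $u$, and $\Phi(u)\le\liminf(E_L-G_L)$.
\end{lem}
\begin{proof}
Convexity gives $r\le1+c(r)/c(1)$. By lemma \ref{l:chain} for $|h|\le1$ and the triangle inequality, $\langle d_{ab}(\cdot,h)\rangle\le C(1+|h|)$. Hence $\|U^L_b(\cdot+\zeta)-U^L_a\|_1\le C(|\zeta|+1/L)$, and the Kolmogorov--Riesz theorem gives $u$. Since $w_{ab}=w_{ba}$,
$$E_L-G_L=\sum_{a,b}\int w_{ab}(h)\big\langle c\big(\tfrac12d_{aa}(\cdot,2h)\big)\big\rangle dh .$$
Fix $t>0$ and choose integers $N$ with $t_L=2N/L\to t$. By Jensen's inequality,
$$\big\langle c\big(\tfrac12d_{aa}(\cdot,2h)\big)\big\rangle\ge\Big\langle c\Big(\frac{d_{aa}(\cdot,2Nh)}{2N}\Big)\Big\rangle=\int_{Q_1}c\Big(\frac{|U^L_a(y+t_Lh)-U^L_a(y)|}{t_L}\Big)dy .$$
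Apply Fatou's lemma in $y$, take the supremum over $t$, and apply Fatou's lemma in $h$.
\end{proof}

Call a point $\xi$ \emph{$(A,\tau)$-crowded} if $m(\xi+B_\tau)>A\tau^2$, and put
$$\theta(A)=\sup_{\tau>0}\ \limsup_L\ L^{-2}\,m\{\xi:\xi\text{ is }(A,\tau)\text{-crowded}\}.$$

\begin{lem}\label{l:mix}
If $E_L(x^L)$ is bounded, $G_L\to0$, and $\theta(A)\to0$ as $A\to\infty$, then $x^L$ is salt-and-pepper.
\end{lem}
\begin{proof}
By connectedness, it suffices to treat $a\neq b$ with $w_{ab}(0)>0$. Draw $(y,h)$ uniformly in $Q_L\times B_{r_0}$, and set
$$X=x_a(y+h),\qquad Y=x_a(y),\qquad Y'=x_b(y),\qquad Z=x_a(y-h).$$
The diameter of these four points has bounded mean. The sum $\Gamma^*=\Gamma(X,Y,Z)+\Gamma(X,Y',Z)$ tends to $0$ in mean. If $\Gamma^*=0$ and $Y\ne Y'$, then $X$ lies on the line $YY'$.

Fix $\epsilon>0$ and $0<\tau<R$. By compactness there is $\gamma>0$ with the following property. If the diameter is at most $R$, $|Y-Y'|\ge\epsilon$ and $\Gamma^*\le\gamma$, then $X$ lies in the $2R\times2\tau$ rectangle centered at $Y$ and directed along $YY'$.

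This rectangle depends only on $y$. It is covered by $CR/\tau$ sets of diameter $\tau$, and the uncrowded part of each has mass at most $A\tau^2$. Given $y$, the probability that $X$ is an uncrowded point of the rectangle is thus at most $CRA\tau$. Therefore
$$\limsup_L\mathbb P\big(|Y-Y'|\ge\epsilon\big)\le C/R+CRA\tau+\theta(A).$$
Let $\tau\to0$, and then $A,R\to\infty$.
\end{proof}

Now take any subsequence of an optimal sequence, and apply lemma \ref{l:comp}. The law of $u$ is uniform on $[0,\sqrt n]^2$, so $\hat x$ is a layout. Optimality and (\ref{eq:blind}) give
$$\limsup E_L(x^L)\le\Phi(u)\le\liminf(E_L-G_L).$$
Hence $G_L\to0$, and this holds along the whole sequence. For layouts, $\theta(A)=0$ when $A\ge\pi$. Lemma \ref{l:mix} concludes the proof.

\subsection{Proof of theorem \ref{t:mds}}\label{a:mds}

\paragraph{Splitting the stress.}
Let $t=w^L_{ab}(h)/w^L_{aa}(0)$. By the Cauchy--Schwarz inequality, $|t|\le1$ and $W_{\max}=W_{ii}$. With $\beta=1-W_0/W_{\max}\to0$,
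$$\delta_{ij}^2=\frac{\log(1-\beta(1-t))}{\log(1-\beta)} .$$
This function of $t\in[-1,1]$ equals $1$ at $t=0$, is $2$-Lipschitz for small $\beta$, and converges uniformly to $1-t$. In particular $|1-\delta_{ij}|\le2|t|$. So $1-\delta_{ij}$ converges in every norm $\|\cdot\|_{(q)}$ to the admissible kernel $1-\sqrt{1-w_{ab}(h)/w_{aa}(0)}$.

In this proof, $E_L$, $G_L$ and $\Phi$ refer to that kernel and to $c(r)=r$. Let $\rho$ be the law of $u$. Expanding the square and using lemma \ref{l:chain},
\begin{equation}\label{eq:split}
\mathcal S_L(u)=\av_{i,j}\delta_{ij}^2+\mathcal J(\rho)+\frac{2+o(1)}{n^2L^3}\,E_L(Lu)
\end{equation}
uniformly in $u$, where $\mathcal J(\rho)=\iint(|\xi-\xi'|^2-2|\xi-\xi'|)\,d\rho\,d\rho$.

\paragraph{The leading term.}
The minimizer of $\mathcal J$ is $\rho_*$ \cite{BLRS}. We need a quantitative form of this fact. The density $\rho_*$ is the equilibrium charge of a conducting disc. Its potential $\int|\xi-\xi'|^{-1}d\rho_*(\xi')$ equals $\pi/(2R_*)=2$ on the disc and is at most $2$ outside \cite{Land}. The radial $C^1$ function
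$$P(\xi)=|\xi|^2-2\int|\xi-\xi'|\,d\rho_*(\xi')$$
is therefore harmonic in the disc and subharmonic everywhere. So it is constant on the disc and no smaller outside.

Let $\rho$ have mean zero, and put $\nu=\rho-\rho_*$. Using $|\xi|=\frac1{2\pi}\int(1-\cos\zeta\cdot\xi)|\zeta|^{-3}d\zeta$, we obtain
\begin{equation}\label{eq:four}
\mathcal J(\rho)-\mathcal J(\rho_*)=2\int P\,d\nu-2\iint|\xi-\xi'|\,d\nu\,d\nu\ge\frac1\pi\int\frac{|\hat\nu(\zeta)|^2}{|\zeta|^3}\,d\zeta .
\end{equation}

\paragraph{Comparison.}
Let $\rho^L$ be the law of $u^L$, and $\mathcal R_L=\frac12n^2L^3(\mathcal J(\rho^L)-\mathcal J(\rho_*))\ge0$. By (\ref{eq:blind}) and (\ref{eq:split}), every $u:Q_1\to\R^2$ with law $\rho_*$ satisfies
\begin{equation}\label{eq:cmp}
\limsup\big(\mathcal R_L+E_L(x^L)\big)\le\Phi(u).
\end{equation}
The map $R_*\sqrt{1-y_1^2}\,(\cos2\pi y_2,\sin2\pi y_2)$, $y\in[0,1)^2$, has law $\rho_*$ and bounded variation on the torus. Its $\Phi$ is finite, so $\mathcal R_L$ and $E_L(x^L)$ are bounded.

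Any subsequence now has a further subsequence as in lemma \ref{l:comp}. Its limit $u$ has law $\rho_*$, by (\ref{eq:four}) and Fatou's lemma. Using this $u$ in (\ref{eq:cmp}) gives $\mathcal R_L+G_L\to0$, which therefore holds along the whole sequence.

\paragraph{Conclusion.}
Since $|\hat\phi_r(\zeta)|^2\le C(r|\zeta|)^{-3}$, inequality (\ref{eq:four}) gives
$$\|(\rho^L-\rho_*)*\phi_{r/L}\|_2^2\le Cr^{-3}\mathcal R_L\to0 .$$
Hence $\rho^L*\phi_{r/L}\to\rho_*$ in $L^1(B_1)$. The convergence holds in $L^1(\R^2)$, because both are probability densities and $\rho_*$ is supported in $B_1$.

If $\xi$ is $(A,\tau)$-crowded, then $m^{2\tau}>A/4\pi$ on $\xi+B_\tau$. The crowded points thus have mass at most $4\int_{\{m^{2\tau}>A/4\pi\}}m^{2\tau}$. As $m^r(L\xi)=n(\rho^L*\phi_{r/L})(\xi)$, we get
$$\theta(A)\le4n\sup\Big\{\int_S\rho_*:\ |S|\le4\pi n/A\Big\}\to0 .$$
By lemma \ref{l:mix}, $x^L$ is salt-and-pepper. Finally, $\|(\rho^L_a-\rho^L)*\phi_{r/L}\|_1\le2(n-1)\Theta_r\to0$.

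\subsection{Upper and lower bounds for concave costs}\label{a:tools}

\paragraph{Tiling.}
Let $X$ be a layout of size $\ell\ge1$. On each tile $k+[0,\ell)^2\subset[0,L)^2$ with $k\in\ell\Z^2$, set $x_a(y)=\sqrt nk+X_a(y-k)$. Elsewhere set $x_a(y)=\sqrt ny$. This is a layout, and $|x_a(y)-\sqrt ny|\le\sqrt{2n}\,\ell$.

Pairs within one tile cost at most $E_\ell(X)$ in total. For given $h$, the point $y+h$ leaves $[0,L)^2$ for a fraction at most $2|h|/L$ of the $y$. These pairs cost $O(L^{p-1})$. The remaining pairs form a fraction at most $2|h|/\ell+2\ell/L$, and have length at most $\sqrt n(|h|+3\ell)$. Thus, with an absolute constant $C$,
\begin{equation}\label{eq:tile}
\limsup_L\,(\inf E_L)\le E_\ell(X)+Cn^{p/2}\ell^{p-1}\sum_{a,b}\int w_{ab}(h)(1+|h|)^2dh .
\end{equation}
Taking the infimum over $X$ and the lower limit in $\ell$ shows that $\inf E_L$ converges.

\paragraph{A columnar layout.}
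Consider (\ref{eq:eta}), with $F=\{1,\dots,n\}$. Two polygons of equal area can be cut into finitely many pairwise congruent polygons (the Wallace--Bolyai--Gerwien theorem). Apply this to $T_a[0,1]^2$ and the strip $[\frac{a-1}{\sqrt n},\frac a{\sqrt n}]\times[0,\sqrt n]$, and dilate by $\ell$. We obtain a layout $X$ of size $\ell$ in which all lengths are at most $C\ell$, and $d_{aa}=|T_ah|$ except for a fraction $C|h|/\ell$ of the $y$. Hence $E_\ell(X)\le ne_0+C\ell^{p-1}+C\eta\ell^p$. With $\ell=1/\eta$, (\ref{eq:tile}) gives
\begin{equation}\label{eq:upper}
e(\eta)\le ne_0+C\eta^{1-p}.
\end{equation}

\paragraph{An identity.}
Define
$$\Psi(t)=\int_t^\infty w_0(\sigma)c'(\sigma)\,d\sigma,\qquad H(r,t)=\int_r^t\big(w_0(r)-w_0(\sigma)\big)c'(\sigma)\,d\sigma\ge0 ,$$
and $\psi_0=\int_{\R^2}\Psi(|h|)dh$. Then
\begin{equation}\label{eq:id}
w_0(r)\,t^p=w_0(r)\,r^p+H(r,t)+\Psi(r)-\Psi(t).
\end{equation}
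Let $\chi(t)=\min(t^2,t^p)$. For $r$ in a compact subset of $(0,\infty)$ and all $t\ge0$,
\begin{equation}\label{eq:H}
H(r,t)\ge\kappa\,\chi(|t-r|).
\end{equation}
Indeed, $H(r,\cdot)$ has a non-degenerate minimum at $r$, is monotone on each side of it, and grows like $t^p$. We denote by $\A$ the annulus $\{1\le|h|\le2\}$. For a layout we identify $m_a$ and $m$ with their densities, which are at most $1$.

\subsection{Proof of theorem \ref{t:trans}}\label{a:trans}

Let $E_{ab}=\int w_0(|h|)e_{ab}(h)dh$, and define
$$\Delta_\eta=\sum_a(E_{aa}-n^{p/2}e_0)+\eta\sum_{a\ne b}(E_{ab}-n^{p/2}e_0),\qquad \mathcal G=\sum_{a,b}\big\langle\chi(|x_a-x_b|)\big\rangle .$$
We prove three inequalities for arbitrary layouts, with errors $o(1)$ that do not depend on the layout.

Put $\psi(\xi)=\Psi(|\xi|/\sqrt n)$, so that $\int\psi=n\psi_0$. Use (\ref{eq:id}) with $r=|h|$ and $t=d_{ab}/\sqrt n$, integrate over $h\in P_L$, and average over $y$:
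\begin{equation}\label{eq:cal}
n^{-p/2}E_{ab}-e_0\ge\int_\A\Big\langle H\Big(|h|,\frac{d_{ab}}{\sqrt n}\Big)\Big\rangle dh+\psi_0-\frac1{L^2}\int(\psi*m_b)\,m_a-o(1).
\end{equation}
Since $m\le1$, we have $\int(\psi*m)\,m\le n^2\psi_0L^2$.

\paragraph{Step 1: $\Delta_1\ge\kappa\,\mathcal G-o(1)$.}
When (\ref{eq:cal}) is summed over $a$ and $b$, the terms in $\psi_0$ and $\psi$ have a non-negative total. Fix $y,a,b$, and put $Y=x_a(y)$, $Y'=x_b(y)$, $g=|Y-Y'|$. For $h\in\A$, put $Z=x_a(y+h)$ and
$$t(h)=\max\Big(\big||Z-Y|-\sqrt n|h|\big|,\ \big||Z-Y'|-\sqrt n|h|\big|\Big).$$
Let $\epsilon=1/(128n)$, and suppose that $t(h)<\epsilon g$. Then $g\le4\sqrt n+2\epsilon g$. So $g\le8\sqrt n$, and $Z$ is within $4\sqrt n$ of both $Y$ and $Y'$. Its distance to their bisector is
$$\frac{\big||Z-Y|^2-|Z-Y'|^2\big|}{2g}\le8\sqrt n\,\epsilon .$$
Thus $Z$ lies in a set of area at most $128n\epsilon=1$. As $m_a\le1$ and $|\A|=3\pi$, we have $t(h)\ge\epsilon g$ on at least half of $\A$. By (\ref{eq:H}), the terms in $H$ for the pairs $(a,a)$ and $(b,a)$ together contribute at least $\kappa\chi(g)$ at $y$. Averaging over $y$ and summing proves the claim.

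\paragraph{Step 2: $\Delta_1-n\Delta_0\le C\mathcal G$.}
For $a<b$, put $\xi=x_a(y+h)-x_a(y)$, $g=(x_b-x_a)(y)$ and $g'=(x_b-x_a)(y+h)$. Then
\begin{gather*}
\Delta_1-n\Delta_0=\sum_{a<b}\int w_0(|h|)\langle\mathcal M\rangle\,dh,\\
\mathcal M=|\xi-g|^p+|\xi+g'|^p-|\xi|^p-|\xi+g'-g|^p .
\end{gather*}
Let $\gamma=\max(|g|,|g'|)$. Subadditivity gives $|\mathcal M|\le2\gamma^p$. We also have $|\mathcal M|\le C\gamma^2|\xi|^{p-2}$. This follows from Taylor's formula if $|\xi|\ge4\gamma$, and from the previous bound otherwise. Hence
$$|\mathcal M|\le C\big(\chi(|g|)+\chi(|g'|)\big)\big(1+|\xi|^{p-2}\big).$$
For fixed $y$, the integral $\int w_0(|h|)(1+|\xi|^{p-2})dh$ is at most $C$. Indeed, the periodization of $w_0$ is bounded, $m_a\le1$, and $|\xi|^{p-2}$ is locally integrable in the plane. This bounds the term in $g$. The substitution $(y,h)\to(y+h,-h)$ does the same for $g'$.

\paragraph{Step 3: $\Delta_0\ge-C\Theta_r-\alpha(r)-o(1)$, where $\alpha(r)\to0$ as $r\to0$.}
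Sum (\ref{eq:cal}) over $a=b$, and write $\psi*m_a=\psi*m/n+\psi*(m_a-m/n)$. This gives
$$n^{-p/2}\Delta_0\ge-L^{-2}\sum_a\|\psi*(m_a-m/n)\|_1-o(1).$$
The function $\psi$ is radial and decreasing, so $\psi=\int\phi_R\,d\nu(R)$ for a finite measure $\nu$ on $(0,\infty)$. Hence $\Delta_0\ge-C\int\Theta_R\,d\nu(R)-o(1)$. The claim follows from (\ref{eq:T2}), with $\alpha(r)=C\int\min(1,2r/R)\,d\nu(R)$.

\paragraph{Conclusion.}
The function
$$\bar\Delta(\eta)=\lim_L(\inf\Delta_\eta)=e(\eta)-n^{1+p/2}(1+(n-1)\eta)e_0$$
is concave. The layout $x_a(y)=\sqrt ny$ shows that $\bar\Delta\le0$, and (\ref{eq:upper}) shows that $\bar\Delta<0$ near $0$. By steps 1 and 2,
$$\Delta_\eta=\eta\Delta_1+(1-\eta)\Delta_0\ge\big(\eta\kappa-(1-\eta)C\big)\mathcal G-o(1),$$
so $\bar\Delta=0$ near $1$. The zero set of $\bar\Delta$ is therefore an interval $[\eta_c,1]$ with $0<\eta_c<1$.

Let $\eta>\eta_c$. Then $\Delta_\eta$ is a convex combination of $\Delta_{\eta_c}$ and $\Delta_1$, with positive weight on $\Delta_1$. Along an optimal sequence, $\Delta_\eta\to0$ and $\liminf\Delta_{\eta_c}\ge0$. Hence $\limsup\Delta_1\le0$, and step 1 gives $\mathcal G\to0$.

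Let $\eta<\eta_c$. Since $\liminf\Delta_1\ge0$, an optimal sequence has $\limsup\Delta_0\le\bar\Delta(\eta)/(1-\eta)<0$. Step 3 gives $\lo_r>0$ for small $r$. Lemma \ref{l:chain} and (\ref{eq:T1}) give $\up_r\le Cr^{-p}$, with $C$ depending on $\eta$.

\subsection{Proof of theorem \ref{t:weak}}\label{a:weak}

Constants in this proof do not depend on $\eta$. Let $\varepsilon=e(\eta)-ne_0$, so that $\varepsilon\le C\eta^{1-p}$ by (\ref{eq:upper}). Write $E_L=E_s+\eta E_d$, where $E_s$ collects the terms with $a=b$. Put $d_a(y,k)=d_{aa}(y,T_a^{-1}k)$.

Since $m_a\le1$, we have $\int_{P_L}\Psi(d_{aa}(y,h))\,dh\le\psi_0$. Identity (\ref{eq:id}) then gives
$$E_s\ge ne_0+\mathcal H-o(1),\qquad \mathcal H=\sum_a\int_{T_aP_L}\big\langle H(|k|,d_a)\big\rangle dk .$$
Let $t=\big|d_a(y,k)-|k|\big|$, and let $\E$ now denote the average over $a\in F$, $y\in Q_L$ and $k\in\A$. Along an optimal sequence,
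\begin{equation}\label{eq:exc}
\limsup(\mathcal H+\eta E_d)\le\varepsilon,\qquad\limsup\E\chi(t)\le C\varepsilon .
\end{equation}

\paragraph{Little stretching implies purity.}
We claim that, for $r\ge1$ and large $L$,
\begin{equation}\label{eq:pure}
1-\Theta_r\le C\big(r^{-2}+\E\min(t,r)\big).
\end{equation}
Let $R=4r$ and $\Lambda(\sigma)=(1-\sigma/R)_+$, also regarded as a radial function on $\R^2$. Take $k\in\A$ and an integer $1\le N\le R$. Splitting $Nk$ into $N$ equal steps gives
$$\Lambda(N|k|)-\Lambda\big(d_a(y,Nk)\big)\le\frac1R\sum_{j=0}^{N-1}\min\big(t(y+jT_a^{-1}k,k),R\big).$$
The right side has mean at most $4\,\E\min(t,r)$. The annuli $N\A$, with $N=1,2,4,\ldots\le R$, cover $B_R\setminus B_1$ and have total area at most $4\pi R^2$. Moreover, $(\Lambda*m_a)(x_a(y))\ge\int_{B_R}\Lambda(d_a(y,k))\,dk$. Hence
$$\frac1{nL^2}\sum_a\int\big(\Lambda*(1-m_a)\big)\,m_a\le\pi+Cr^2\,\E\min(t,r).$$
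As $\phi_r*\phi_r\le2\Lambda/(\pi r^2)$, the quantity $L^{-2}\sum_a\int m_a^r(1-m_a^r)$ is bounded by the right side of (\ref{eq:pure}). Finally, $m^r\le1$ gives $\max_am^r_a\ge\sum_a(m^r_a)^2$, so that
$$\sum_a\Big|m_a^r-\frac{m^r}n\Big|\ge2\Big(\max_am^r_a-\frac{m^r}n\Big)\ge2\Big(1-\frac1n\Big)m^r-2\sum_am_a^r(1-m_a^r).$$
Integrating proves the claim.

\paragraph{Items 1 and 2.}
We have $\min(t,r)\le\chi(t)^{1/2}+r^{1-p}\chi(t)$. Lemma \ref{l:chain} for the kernel with $\eta=1$, together with (\ref{eq:T1}), gives $\Theta_r\le Cr^{-p}(E_s+E_d)$. By (\ref{eq:exc}) and (\ref{eq:pure}),
$$1-C\big(r^{-2}+\varepsilon^{1/2}+r^{1-p}\varepsilon\big)\le\lo_r\le\up_r\le Cr^{-p}(1+\varepsilon/\eta).$$
Item 2 follows from $\varepsilon\le C\eta^{1-p}$. At $r=1/\eta$ we get $1\le C(\eta^p+\varepsilon^{1/2})+C\eta^{p-1}\varepsilon$. For small $\eta$ this is the lower bound in item 1.

\paragraph{Item 3.}
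For each $(y,a)$, the bound $m\le1$ gives
$$\sum_b\int_{P_L}w_0(d_{ab})\,dh\le\int w_0(|h|)\,dh\le\sum_b\int_{P_L}w_{ab}+o(1).$$
Since $|\alpha-\beta|=2(\alpha-\beta)_++\beta-\alpha$, it follows that
$$\mathcal N\le C\eta+2\sum_a\int\big\langle(w_0(|k|)-w_0(d_a))_+\big\rangle dk+o(1).$$
For $1/R\le|k|\le R$, the positive part is at most $C_RH(|k|,d_a)^{1/2}$ by (\ref{eq:H}). In the limit, these $k$ contribute at most $C_R\varepsilon^{1/2}$. The other $k$ contribute at most a constant times the integral of $w_0$ over them, which tends to $0$ as $R\to\infty$.

\paragraph{Item 4.}
By item 2, there is a fixed $\lambda\ge1$ such that $\up_r\le1/2$ at $r=\lambda/\eta$. For small $\eta$, (\ref{eq:pure}) then gives $\liminf\E\min(t,r)\ge\kappa_1>0$.

Let $0<\alpha<1<\beta$. By (\ref{eq:exc}), the events $t\le\alpha/\eta$ and $t\ge\beta/\eta$ contribute to this mean at most
$$C\big(\eta^{(1-p)/2}+\alpha^{1-p}+\lambda\beta^{-p}\big).$$
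For suitable $\alpha$, $\beta$ and all small $\eta$, this is less than $\kappa_1/2$. In the limit, the event $\alpha/\eta<t<\beta/\eta$ therefore has probability at least $\kappa_1\eta/(2\lambda)$. On this event $d_a=t+|k|\in[\alpha/\eta,2\beta/\eta]$ and $w_0(|k|)\ge w_0(2)$. This is the lower bound, with $\lambda_1=\alpha$ and $\lambda_2=2\beta$.

For the upper bound, let $R=\lambda_1/\eta$. If $d_a\ge R$ and $w_0(|k|)\ge2w_0(R/2)$, then
$$H(|k|,d_a)\ge\tfrac12(1-2^{-p})R^p\,w_0(|k|).$$
In the limit, these connections have weight at most $C\varepsilon R^{-p}\le C\eta$. The remaining values of $k$ carry weight at most $n\sqrt{2w_0(R/2)}\int\sqrt{w_0(|k|)}\,dk\le C\eta$.

\subsection{Proof of theorem \ref{t:fine}}\label{a:fine}

Constants in this proof depend only on $p$, $D$ and $K_0$. Recall that $n=M^{D-2}$.

\paragraph{Upper bound on the cost.}
Divide $Q_M\times F$ into $M^D$ unit cells, indexed by $\{0,\dots,M-1\}^D$. List them so that the cells of each dyadic cube are consecutive. Send the $l$-th cell to $[l-1,l]$ by a measure-preserving map. Then compose with the Hilbert curve $[0,M^D]\to[0,M^{D/2}]^2$, which preserves measure and is $\frac12$-H\"older with an absolute constant \cite{Sagan}.

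The result is a layout of size $M$. In it, two neurons of the same dyadic cube of side $2^j$ are within distance $C2^{jD/2}$. A displacement by $(h,k)\in\R^2\times F$ takes a fraction at most $C(|h|+|k|)2^{-j}$ of the neurons out of their cube. Summing over $j$, and using (\ref{eq:fine}) and (\ref{eq:tile}) with $\ell=M$, we find along an optimal sequence
\begin{equation}\label{eq:CM}
\lim_L\frac{E_L}n\le C\,\Sigma_M,\qquad\Sigma_M=\sum_{1\le2^j<2M}2^{j(Dp/2-1)} .
\end{equation}

\paragraph{Two bounds on $\Theta_r$.}
For $|h|\le1$ and $|k|\le1$, take $b=a+k$ in (\ref{eq:step}), average over $h'\in B_1$, and sum over $a$. This gives $\sum_ae_{a,a+k}(h)\le CE_L$. By subadditivity of $r^p$, for all $h$ and $k$,
\begin{equation}\label{eq:ch}
\sum_ae_{a,a+k}(h)\le C(1+|h|+|k|)\,E_L .
\end{equation}
With (\ref{eq:T1}), this yields
\begin{equation}\label{eq:fa}
\Theta_r\le CMr^{-p}E_L/n .
\end{equation}

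In the other direction, $|\alpha-\beta|=\alpha+\beta-2\min(\alpha,\beta)$ and $m^r\le1$ give
$$1-\Theta_r\le\frac1{nL^2}\sum_a\int\min(m_a^r,1/n).$$
Let $1\le\ell\le L$, and cut $Q_L$ into equal squares of side between $\ell$ and $2\ell$. For each square $S$ and feature $a$, choose $y_S\in S$ such that $\int_S|x_a(y)-x_a(y_S)|^pdy$ does not exceed its average over $y_S$. By (\ref{eq:ch}) and Markov's inequality, the neurons with $|x_a(y)-x_a(y_S)|>r$ have total mass at most $CL^2\ell r^{-p}E_L$. The other neurons contribute to $m_a^r$ only on at most $L^2/\ell^2$ discs of radius $2r$. Therefore
\begin{equation}\label{eq:fb}
1-\Theta_r\le C\ell r^{-p}\,\frac{E_L}n+\frac{4\pi r^2}{n\ell^2}.
\end{equation}

\paragraph{Conclusion.}
Since $p<1$, we have $\Sigma_M=o(n^{p/2})$. Choose $r_M$ with $\Sigma_M^{1/p}\ll r_M\ll\sqrt n$. Then (\ref{eq:CM}) and (\ref{eq:fb}) with $\ell=1$ give $\lo_{r_M}\to1$. As $r_M\to\infty$, item 1 follows from (\ref{eq:T2}).

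If $p>2/D$, then $\Sigma_M\le CM^{Dp/2-1}$. Item 2 follows from (\ref{eq:fa}), and from (\ref{eq:fb}) with $\ell=\lambda^{(2+p)/3}M$.

\begin{thebibliography}{}

\bibitem[Borg and Groenen, 2005]{BG}
Borg, I. and Groenen, P. (2005). {\em Modern Multidimensional Scaling: Theory and Applications}. Springer.

\bibitem[Bourgain et~al., 2001]{BBM}
Bourgain, J., Brezis, H., and Mironescu, P. (2001). Another look at Sobolev spaces. In {\em Optimal Control and Partial Differential Equations}, pages 439--455. IOS Press.

\bibitem[Buja et~al., 1994]{BLRS}
Buja, A., Logan, B., Reeds, J., and Shepp, L. (1994). Inequalities and positive-definite functions arising from a problem in multidimensional scaling. {\em Annals of Statistics}, 22:406--438.

\bibitem[Calder et~al., 2026]{CHMP}
Calder, J., Huang, Z., Murray, R., and Pickarski, A. (2026). On the continuum limit of t-SNE for data visualization. arXiv:2604.12041.

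\bibitem[Chklovskii, 2004]{Chk}
Chklovskii, D. (2004). Exact solution for the optimal neuronal layout problem. {\em Neural Computation}, 16:2067--2078.

\bibitem[Chklovskii and Koulakov, 1999]{CK99}
Chklovskii, D. and Koulakov, A. (1999). Ocular dominance patterns in mammalian visual cortex: a wire length minimization approach. arXiv:cond-mat/9906206.

\bibitem[Chklovskii and Koulakov, 2004]{CK04}
Chklovskii, D. and Koulakov, A. (2004). Maps in the brain: what can we learn from them? {\em Annual Review of Neuroscience}, 27:369--392.

\bibitem[Durbin and Mitchison, 1990]{DM}
Durbin, R. and Mitchison, G. (1990). A dimension reduction framework for understanding cortical maps. {\em Nature}, 343:644--647.

\bibitem[Galtier et~al., 2011]{GFB}
Galtier, M., Faugeras, O., and Bressloff, P. (2011). Hebbian learning of recurrent connections: a geometrical perspective. arXiv:1102.0166.

\bibitem[Goodhill, 1993]{Good}
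Goodhill, G. (1993). Topography and ocular dominance: a model exploring positive correlations. {\em Biological Cybernetics}, 69:109--118.

\bibitem[Goodhill et~al., 1996]{GFS}
Goodhill, G., Finch, S., and Sejnowski, T. (1996). Optimizing cortical mappings. In {\em Advances in Neural Information Processing Systems 8}, pages 330--336.

\bibitem[Hubel and Wiesel, 1977]{HW}
Hubel, D. and Wiesel, T. (1977). Functional architecture of macaque monkey visual cortex. {\em Proc. Roy. Soc. B}, 198:1--59.

\bibitem[Koulakov and Chklovskii, 2001]{KC}
Koulakov, A. and Chklovskii, D. (2001). Orientation preference patterns in mammalian visual cortex: a wire length minimization approach. {\em Neuron}, 29:519--527.

\bibitem[Landkof, 1972]{Land}
Landkof, N. (1972). {\em Foundations of Modern Potential Theory}. Springer.

\bibitem[Lieb and Loss, 2001]{LL}
Lieb, E. and Loss, M. (2001). {\em Analysis}. American Mathematical Society, second edition.

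\bibitem[L\"owel, 1994]{Low}
L\"owel, S. (1994). Ocular dominance column development: strabismus changes the spacing of adjacent columns in cat visual cortex. {\em Journal of Neuroscience}, 14:7451--7468.

\bibitem[Mitchison, 1991]{Mit}
Mitchison, G. (1991). Neuronal branching patterns and the economy of cortical wiring. {\em Proc. Roy. Soc. B}, 245:151--158.

\bibitem[Mitchison and Durbin, 1986]{MD}
Mitchison, G. and Durbin, R. (1986). Optimal numberings of an $N\times N$ array. {\em SIAM J. Algebraic Discrete Methods}, 7:571--582.

\bibitem[Ohki et~al., 2005]{Ohki}
Ohki, K., Chung, S., Ch'ng, Y., Kara, P., and Reid, R. (2005). Functional imaging with cellular resolution reveals precise micro-architecture in visual cortex. {\em Nature}, 433:597--603.

\bibitem[Ponce, 2004]{Ponce}
Ponce, A. (2004). A new approach to Sobolev spaces and connections to $\Gamma$-convergence. {\em Calc. Var. Partial Differential Equations}, 19:229--255.

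\bibitem[Sagan, 1994]{Sagan}
Sagan, H. (1994). {\em Space-Filling Curves}. Springer.

\bibitem[Weigand et~al., 2017]{WSC}
Weigand, M., Sartori, F., and Cuntz, H. (2017). Universal transition from unstructured to structured neural maps. {\em Proc. Natl. Acad. Sci. USA}, 114:E4057--E4064.

\end{thebibliography}
\end{document}
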